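\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hk}{\mathsf{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Semi-Contraction without an Invariant Kernel:\\
Sharp Rates for Forced Reaction-Diffusion Systems}
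\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A suitable one-sided bound on the Jacobian of the reaction term makes a
reaction-diffusion system partially contractive towards the spatially
constant states. Semi-contraction in the same seminorm is possible only for
affine reaction terms.

We ask what survives when the kernel of the seminorm may move with the
trajectory and the reaction term may depend on time and position. We work on
smooth bounded domains, with Neumann conditions and diagonal diffusion.
First, for two or more species, we show that the classical volume bound gives
the exact worst-case rate for kernels of every finite dimension. In fact,
every finite list of Floquet exponents that satisfies the trace inequalities
strictly is realized by a periodically forced system.
Second, for one species and a one-dimensional kernel, we show that the volume
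bound is never sharp. The exact rate is set by an optimal partition constant
$\Lambda\in(\lambda_2/2,\lambda_2]$ of the domain, where $\lambda_2$ is the
first positive Neumann eigenvalue.
Finally, in dimension at least two, $\Lambda$ is the threshold for
entrainment of time-periodic scalar equations with unit diffusion. If the
slope of the reaction term is at most $L<\Lambda$, every bounded solution
entrains. For each $L>\Lambda$, some equation with slope at most $L$ has a
stable subharmonic solution.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Cisneros-Velarde, Jafarpour and Bullo~\cite{CJB} study two weakened forms of
contraction on a Hilbert space, both defined by a seminorm. In partial
contraction, the seminorm of each trajectory decays exponentially. In
semi-contraction, the seminorm of the difference of any two trajectories does.
Their example is the system $\partial_tu=\Gamma\nabla^2u+f(u)$ for $n$ species
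on a domain $\Omega\subset\R^m$, with a seminorm whose kernel is the
$n$-dimensional space $\mathcal S$ of constant functions. For $\Gamma=I$ and
the unweighted seminorm, their hypothesis is $\mu_2(Df)\le L<\lambda_2$, where
$\mu_2$ is the Euclidean matrix measure. They obtain partial contraction for
all such $f$, and semi-contraction for linear $f$~\cite[Theorem~5.1]{CJB}.

The restriction is essential: semi-contraction makes the kernel invariant
under the linearized dynamics, and for $\mathcal S$ this forces $f$ to be
affine (Remark~\ref{rem:affine}). Yet for every $f$ as above, and under every
additive input, the linearization is strictly dissipative on
$\mathcal S^\perp$. This suggests that at most $n$ directions can fail to
contract, although they may now depend on the trajectory. We therefore ask:
\emph{can semi-contraction be recovered by letting the kernel move, and how
does the best rate depend on the dimension of the kernel?}

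\paragraph*{Literature review}
The partial contraction criterion is due to Arcak~\cite{Arcak}. Contraction of
reaction-diffusion systems in other norms is studied in~\cite{AS,SS}. Kernels
that depend on the state appear in horizontal contraction~\cite{FS}. Wu and
Dimarogonas~\cite{WD} show that partial contraction, horizontal contraction
and $k$-contraction~\cite{WKM} are different notions, and relate them under
additional hypotheses.

Under a one-sided bound alone, the best general estimate known to us is the
volume bound from the theory of attractors~\cite{Temam,Zelik}. It bounds sums
of exponents, and for sums it is attained by a linear system. That system,
however, has only $n$ unstable directions when $0<L<\lambda_2$, so it does not
decide our question. For scalar equations, the principal exponent is well
understood~\cite{Mier,BNR}, and it is separated from the remaining ones by a
gap that depends on two-sided bounds for the coefficients~\cite{HPS}. Bounded
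solutions of time-periodic scalar equations on an interval always
entrain~\cite{BPS}. In higher dimensions, stable subharmonic solutions were
constructed by Tak\'a\v{c}~\cite{Takac}, by Dancer and Hess~\cite{DH} and, on
arbitrary domains, by Pol\'a\v{c}ik and Yanagida~\cite{PY}. We know of no
earlier sharp bound for the second exponent in these dimensions, nor of a
sharp threshold for subharmonics.

We borrow several ideas. Exponents are redistributed along a long orbit by
rare exchanges of directions in the works of Turaev and Zelik~\cite{TZ} and of
Bochi and Bonatti~\cite{BB}, and the latter describe the attainable spectra by
majorization. Kostianko and Zelik~\cite{KZ} exchange Fourier modes in
parabolic systems with advection. Here the exchange has to be produced by a
pointwise reaction term that obeys a prescribed one-sided bound. Multiplying
quantities attached to the positive and negative parts of a function goes back
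to Alt, Caffarelli and Friedman~\cite{ACF}. Its link with optimal partitions
is developed in~\cite{CTV}.

\paragraph*{Contributions}
We consider diagonal diffusion and reaction terms $f(t,x,u)$ with
$\mu_2(Df-M)\le0$ for a given diagonal matrix $M$. We let $\omega_k$ be the
worst-case growth rate of the linearization modulo a moving $k$-dimensional
kernel. For $\Gamma=I$, $M=LI$ and $k=n$, the answer to our question is
\begin{equation}\label{eq:summary}
\omega_n=\begin{cases}
L-\lambda_2, & n=1,\ m=1,\\
L-\Lambda, & n=1,\ m\ge2,\\
L-\lambda_2/(n+1), & n\ge2,\ m\geq 1.
\end{cases}
\end{equation}
Here $\Lambda$ is the infimum of the average of the Rayleigh quotients of the
positive and negative parts of a sign-changing function.

First, for $n\ge2$, we prove an inverse theorem for Floquet exponents
(Theorem~\ref{thm:systems}). Every finite list that satisfies the trace
inequalities strictly occurs for a reaction term of the form $f_0(u)+g(t,x)$.
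This determines $\omega_k$ for every $k$, and the largest possible number of
unstable directions of a periodic solution.

Second, for $n=1$, we prove that
$\norm{(u-v)^+}^{1/2}\norm{(u-v)^-}^{1/2}$ grows at rate at most $L-\Lambda$
for any two solutions, and that $\omega_1=L-\Lambda$
(Theorem~\ref{thm:scalar}). This improves on the volume bound $L-\lambda_2/2$
for every domain. For $n=1$ and $k\ge2$ we do not determine $\omega_k$, but
for $m\ge2$ we give two-sided bounds. They show that, as $L\to\infty$,
periodic forcing can multiply the number of unstable directions of the
Allen--Cahn equation by $(1+2/m)^{m/2}$ and by no more
(Theorem~\ref{thm:higher}).

Finally, for $n=1$ and $m\ge2$, we show that $L=\Lambda$ separates entrainment
of all bounded solutions from the existence of stable subharmonics
(Theorem~\ref{thm:entrain}). There are smooth convex domains with
$\Lambda<\lambda_2$, so the hypothesis of~\cite{CJB} does not ensure
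entrainment to spatially distributed inputs.

Our examples depend on time and position. We make no sharpness claim for
unforced, spatially homogeneous systems.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:systems}
and~\ref{sec:scalar} treat several species and one species, respectively.
Section~\ref{sec:entrain} is devoted to entrainment, and
Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation, definitions and useful results}

Throughout, $\Omega\subset\R^m$ is a bounded connected open set with smooth
boundary, and $\X=L^2(\Omega;\R^n)$ has inner product $\inpr{\cdot}{\cdot}$
and norm $\norm{\cdot}$. The same symbol denotes operator norms. The Laplacian
$\nabla^2$ carries Neumann conditions, and $-\nabla^2$ has eigenvalues
$0=\lambda_1<\lambda_2\le\cdots$ with orthonormal eigenfunctions $\varphi_j$.
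We write $\be_i$ for the coordinate vectors, $E_{ij}=\be_i\be_j^\top$ for the
matrix units, $\ball(x,d)$ for an open ball, and $w^\pm=\max(\pm w,0)$. The
matrix measure $\mu_2(A)$ is the largest eigenvalue of $(A+A^\top)/2$.

Fix $\Gamma=\diag(\gamma_1,\dots,\gamma_n)$ with all $\gamma_i>0$, and a real
diagonal matrix $M$. The operator
\[
H=\Gamma\nabla^2+M
\]
is self-adjoint on $\X$. Its eigenvalues are the numbers
$M_{ii}-\gamma_i\lambda_j$. We list them with multiplicity as
$\sigma_1\ge\sigma_2\ge\cdots$. Given $N$, we let $\X_1\cong\R^N$ be the span
of the first $N$ eigenfunctions of $H$ and set $\X_2=\X_1^\perp$. The blocks
of an operator $W$ in this splitting are $W_{11},W_{12},W_{21},W_{22}$.

A compact operator $U$ has singular values $s_1\ge s_2\ge\cdots$ and
eigenvalues $|\rho_1|\ge|\rho_2|\ge\cdots$, counted with algebraic
multiplicity and completed by zeros if necessary. They satisfy~\cite{Konig}
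\begin{equation}\label{eq:weyl}
|\rho_1\cdots\rho_k|\le s_1\cdots s_k,\qquad
|\rho_k(U)|=\lim_{r\to\infty}s_k(U^r)^{1/r}.
\end{equation}
We say that $y_1\ge\dots\ge y_N$ is \emph{majorized} by
$y'_1\ge\dots\ge y'_N$ if $\sum_{i\le j}y_i\le\sum_{i\le j}y_i'$ for all $j$,
with equality for $j=N$. In that case, Horn's
theorem~\cite[Section~3.6]{HJ} gives a real $N\times N$ matrix with
eigenvalues $e^{y_j}$ and singular values $e^{y_j'}$.

For a bounded matrix function $B$, consider the time-$\tau$ propagator of
\begin{equation}\label{eq:linear}
\partial_tw=Hw+B(t,x)w .
\end{equation}
It is compact, and its adjoint is the propagator for $B(\tau-t,x)^\top$. The
following facts are read off term by term from the iterated Duhamel formula,
after rescaling time in the last one.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} In operator norm, the propagator is Lipschitz in $B$ on
bounded subsets of $L^1(0,\tau;L^\infty)$, uniformly for bounded $\tau$.
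\item\label{P2} If $B_j\to B$ boundedly and almost everywhere, then the
propagators converge strongly.
\item\label{P3} If $B=\tau^{-1}\varrho(t/\tau)B_0(x)$ with
$\varrho\in C_c^\infty(0,1)$ and $\int\varrho=1$, then, as $\tau\to0$, the
propagator converges strongly to multiplication by $e^{B_0(x)}$.
\end{enumerate}

\subsection{Reaction-diffusion systems and moving kernels}

We study classical solutions of the Neumann problem for
\begin{equation}\label{eq:rd}
\partial_tu=\Gamma\nabla^2u+f(t,x,u).
\end{equation}
We call $f$ \emph{admissible} if it is smooth on
$\R\times\overline\Omega\times\R^n$ and its Jacobian in $u$ satisfies
\begin{equation}\label{eq:onesided}
\mu_2\big(Df(t,x,u)-M\big)\le0\qquad\text{for all }(t,x,u).
\end{equation}
The hypothesis of~\cite[Theorem~5.1]{CJB} with weight $P=I$ is the case
$M=\lambda_2\Gamma-cI$, $c>0$. A weight $P$ for which $P\Gamma$ is symmetric
and positive definite reduces to this case, with another $c$, by a linear
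change of variables.

Along a solution $u$, let $U(t,s)$ be the propagator of the variational
equation $\partial_tw=\Gamma\nabla^2w+Df(t,x,u)w$. For an orthogonal
projection $\Pi$, write $\norm{w}_\Pi=\norm{\Pi w}$.

\begin{definition}[Semi-contraction with a moving kernel]\label{def:moving}
System~\eqref{eq:rd} is \emph{semi-contractive with corank $k$ and rate
$c>0$} if, for each solution and each $t>s$, there are orthogonal projections
$\Pi_0,\Pi_1$ with $k$-dimensional kernels such that
\begin{equation}\label{eq:moving}
\norm{U(t,s)w}_{\Pi_1}\le e^{-c(t-s)}\norm{w}_{\Pi_0}\qquad\text{for all }w\in\X .
\end{equation}
\end{definition}

Such projections exist if and only if $s_{k+1}(U(t,s))\le e^{-c(t-s)}$.
Indeed, \eqref{eq:moving} bounds the distance from $U$ to the operator
$(I-\Pi_1)U$, which has rank at most $k$. Conversely, one takes the kernels
spanned by the first $k$ right and left singular vectors. We therefore define
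the \emph{worst-case rate}
\[
\omega_k=\sup\frac{\log s_{k+1}(U(t,s))}{t-s},
\]
where the supremum is over all admissible $f$, all solutions and all $t>s$.

If $f$ and $u$ are $\tau$-periodic in time, the \emph{Floquet exponents} of
$u$ are $\chi_j=\tau^{-1}\log|\rho_j(U(\tau,0))|$. By~\eqref{eq:weyl},
$\chi_{k+1}\le\omega_k$. Moreover, $\chi_{k+1}\geq0$ rules
out~\eqref{eq:moving} even if one allows a constant factor on the right or
passes to an equivalent norm. All our lower bounds come from Floquet
exponents.

\begin{remark}[The fixed kernel]\label{rem:affine}
Let $f=f_0(u)$, and suppose that~\eqref{eq:rd} is semi-contractive, in the
sense of~\cite{CJB}, for a seminorm with kernel $\mathcal S$. Take
$u_0\in C_c^\infty(\Omega;\R^n)$ and $h\in\R^n$. The solutions starting at
$u_0+h$ and $u_0$ differ by an element of $\mathcal S$ at all times.
Differentiating at the initial time shows that $f_0(u_0(x)+h)-f_0(u_0(x))$
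does not depend on $x$. Hence $f_0(\xi+h)-f_0(\xi)=f_0(h)-f_0(0)$ for all
$\xi$ and $h$, and $f_0$ is affine.
\end{remark}

\section{Sharp rates for several species}\label{sec:systems}

We start from the known upper bound. It follows from Liouville's formula for
$k$-volumes and Ky Fan's inequality, because by~\eqref{eq:onesided} the
quadratic form of the variational equation is at most that of $H$.

\begin{lemma}[Volume bound {\cite[Chapters~V and~VI]{Temam}}]\label{lem:volume}
Let $n\ge1$ and let $f$ be admissible. Along every solution, and for all
$k\geq1$ and $t>s$,
\[
\prod_{j=1}^k s_j(U(t,s))\le e^{(\sigma_1+\dots+\sigma_k)(t-s)}.
\]
In particular, $\omega_k\le(\sigma_1+\dots+\sigma_{k+1})/(k+1)$, and Floquet
exponents satisfy the trace inequalities
$\chi_1+\dots+\chi_k\le\sigma_1+\dots+\sigma_k$.
\end{lemma}

To prove a converse, we alternate a control phase of fixed length, with
propagator $W$, and a long free phase, with propagator $e^{TH}$. We write
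$D_i=e^{TH}|_{\X_i}$. The next lemma, valid for every $n\ge1$, shows that it
is enough to control the block $W_{11}$.

\begin{lemma}[Reduction to finitely many modes]\label{lem:reduce}
Let $\sigma_N>\sigma_{N+1}$, let $\mathcal R$ be a compact set of invertible
$N\times N$ matrices, and let $\eta>0$. Let $Z\mapsto W(Z)$ be a
norm-continuous family of bounded operators on $\X$, defined for the matrices
$Z$ within distance $2\eta$ of $\mathcal R$, with
$\norm{W_{11}(Z)-Z}\le\eta$. If $T$ is large enough, then for every
$R\in\mathcal R$ there is a $Z$ such that the $N$ eigenvalues of largest
modulus of $e^{TH}W(Z)$ are the eigenvalues of $D_1R$.
\end{lemma}

\begin{proof}
Let $\beta$ bound all the norms $\norm{W(Z)}$ and $\norm{R^{-1}}$, and set
$\eps=\norm{D_2}\norm{D_1^{-1}}=e^{T(\sigma_{N+1}-\sigma_N)}$. Take $T$ so
large that $2\beta^2\eps\le1$ and $2\beta^3\eps\le\eta$, and fix $R$. By the
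Banach fixed point theorem, the equation
\begin{equation}\label{eq:graph}
Y=D_2\big(W_{21}(Z)+W_{22}(Z)Y\big)R^{-1}D_1^{-1}
\end{equation}
has a unique solution $Y(Z):\X_1\to\X_2$. It is continuous in $Z$, and
$\norm{Y(Z)}\le2\beta^2\eps$. Hence the map
\[
Z\mapsto R+\big(Z-W_{11}(Z)\big)-W_{12}(Z)Y(Z)
\]
sends the ball $\norm{Z-R}\le2\eta$ into itself. Brouwer's theorem gives a $Z$
with $W_{11}+W_{12}Y=R$. Together with~\eqref{eq:graph}, this yields
\[
\begin{bmatrix}I&0\\-Y&I\end{bmatrix}e^{TH}W
\begin{bmatrix}I&0\\Y&I\end{bmatrix}
=\begin{bmatrix}D_1R&D_1W_{12}\\0&D_2W_{22}-YD_1W_{12}\end{bmatrix}.
\]
By~\eqref{eq:graph}, $\norm{YD_1}\le2\beta^2e^{T\sigma_{N+1}}$, so the lower
right block has norm at most $(\beta+2\beta^3)e^{T\sigma_{N+1}}$. The
eigenvalues of $D_1R$ have modulus at least $\beta^{-1}e^{T\sigma_N}$, which
is larger when $T$ is large.
\end{proof}

An \emph{elementary control} on $[0,\tau]$ is a function
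\begin{equation}\label{eq:elementary}
B(t,x)=\sum_{l=1}^qb_l(t,x)E_{i_lj_l},\qquad
b_l\in C_c^\infty\big((t_{l-1},t_l)\times\Omega\big),\quad
0=t_0<\dots<t_q=\tau .
\end{equation}

\begin{lemma}[Exact control of a finite block]\label{lem:control}
Let $n\ge2$ and $N\ge1$. There are elementary controls $B_Z$,
$Z\in\R^{N\times N}$, with common $t_l,i_l,j_l$ and with each $b_l$ affine in
$Z$, whose propagators $W(Z)$ for~\eqref{eq:linear} satisfy $W_{11}(Z)=Z$.
\end{lemma}

We prove this lemma in the Appendix.

\begin{theorem}[Attainable Floquet exponents]\label{thm:systems}
Let $n\ge2$, $m\ge1$ and $k\ge1$.
\begin{enumerate}
\item\label{it:realize} Let $\chi_1\ge\dots\ge\chi_k$ be real numbers with
\begin{equation}\label{eq:strict}
\chi_1+\dots+\chi_j<\sigma_1+\dots+\sigma_j\qquad\text{for }j=1,\dots,k.
\end{equation}
Then there is an admissible $f=f_0(u)+g(t,x)$, with $f_0$ globally Lipschitz
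and $g$ time-periodic, such that~\eqref{eq:rd} has a solution of the same
period whose first $k$ Floquet exponents are $\chi_1,\dots,\chi_k$.
\item\label{it:rate} The worst-case rate is
$\omega_k=(\sigma_1+\dots+\sigma_{k+1})/(k+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove~\ref{it:realize}. Since $\sigma_j\to-\infty$, there is an $N>k$ with
$\sigma_N>\sigma_{N+1}$ and
\begin{equation}\label{eq:catch}
\chi_1+\dots+\chi_k+(N-k)\chi_k>\sigma_1+\dots+\sigma_N .
\end{equation}
Take $B_Z$ from Lemma~\ref{lem:control}, and let $\beta>0$ bound all the
$|b_l|$ for $\norm{Z}\le3$.

First, we construct $f_0$. Choose points $z^{ij}$, $1\le i,j\le n$, such that
the closed balls of radius $2\beta$ around them are disjoint and lie in
$Q=(1,\infty)^n$. Let $\zeta\in C_c^\infty(\ball(0,2\beta))$ equal $1$ near
$\overline{\ball}(0,\beta)$. Let $h:\R\to\R$ be smooth, with $0\le h'\le1$,
$h'(0)=0$ and $h'=1$ on $[1,\infty)$. Set
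\[
\psi(\xi)=\frac12\sum_{i,j}(\xi_j-z^{ij}_j)^2\,\zeta(\xi-z^{ij})\,\be_i,\qquad
f_0(\xi)=M\xi+\psi(\xi)-C\sum_ih(\xi_i)\be_i,
\]
where $C=\max\norm{D\psi}$. The matrix $Df_0-M$ equals $D\psi-CI$ in $Q$ and
$-C\diag(h'(\xi_i))$ outside $Q$. So $f_0$ is globally Lipschitz and
satisfies~\eqref{eq:onesided}. Also,
\begin{equation}\label{eq:jac}
Df_0(0)=M,\qquad Df_0(z^{ij}+b\be_j)=M-CI+bE_{ij}\quad\text{for }|b|\le\beta .
\end{equation}

Second, we construct the input. Let $\mathcal O$ be the set where $Df_0-M$ is
a multiple of $I$. It contains the segment from $0$ to $(1,\dots,1)$, the part
of $Q$ outside the balls, and the section $\{\xi_j=z^{ij}_j\}$ of the ball
around $z^{ij}$. Since $n\ge2$, polygonal paths in $\mathcal O$ join $0$ to
every $z^{ij}$. As $b_l$ is affine in $Z$, its time support lies in a compact
interval $I_l\subset(t_{l-1},t_l)$ that does not depend on $Z$. Hence there is
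a smooth $z:[0,\tau]\to\mathcal O$ that vanishes near $0$ and $\tau$ and equals
$z^{i_lj_l}$ on each $I_l$. Write $Df_0(z(t))=M-a(t)I$. Given $T>0$ and
$\norm Z\le3$, set
\[
u=z(t)+\sum_lb_l(t,x)\be_{j_l}\ \text{ on }[0,\tau],\qquad
u=0\ \text{ on }[\tau,\tau+T],
\]
and extend $u$ with period $\tau+T$. This function is smooth and satisfies the
Neumann condition. It solves~\eqref{eq:rd} with
$g=\partial_tu-\Gamma\nabla^2u-f_0(u)$. By~\eqref{eq:jac}, $Df_0(u)$ equals
$M+B_Z-a(t)I$ on $[0,\tau]$ and $M$ on $[\tau,\tau+T]$. Therefore
\[
U(\tau+T,0)=\theta\,e^{TH}W(Z),\qquad \theta=e^{-\int_0^\tau a(t)\,dt},
\]
and $\theta$ depends on neither $Z$ nor $T$.

Third, we choose $T$ and $Z$. For $j\le k$ let
$y_j=((\tau+T)\chi_j-\log\theta)/T$. For large $T$, these numbers
satisfy~\eqref{eq:strict} and~\eqref{eq:catch} in place of the $\chi_j$. Let
$p\in\{k+1,\dots,N\}$ be the first index with
$y_1+\dots+y_k+(p-k)y_k\ge\sigma_1+\dots+\sigma_p$. Put $y_j=y_k$ for $k<j<p$
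and $y_j=\sigma_j$ for $p<j\le N$, and define $y_p$ by
$y_1+\dots+y_p=\sigma_1+\dots+\sigma_p$. Then $\sigma_p<y_p\le y_k$. So
$(y_1,\dots,y_N)$ is nonincreasing, and it is majorized by
$(\sigma_1,\dots,\sigma_N)$. By Horn's theorem there are orthogonal matrices
$O_1,O_2$ such that $O_1D_1O_2$ has eigenvalues $e^{Ty_j}$. The same is true
of $D_1R$ with $R=O_2O_1$. Apply Lemma~\ref{lem:reduce} with $\eta=1$ and with
$\mathcal R$ the orthogonal group. For large $T$ it gives a $Z$ for which the
first $k$ eigenvalues of $U(\tau+T,0)$ are
$\theta e^{Ty_j}=e^{(\tau+T)\chi_j}$. This proves~\ref{it:realize}.

For~\ref{it:rate}, apply~\ref{it:realize} to $k+1$ equal exponents with any
value below $(\sigma_1+\dots+\sigma_{k+1})/(k+1)$. They
satisfy~\eqref{eq:strict} because the $\sigma_j$ are nonincreasing. The
opposite inequality is Lemma~\ref{lem:volume}.
\end{proof}

\begin{remark}[About the size of the kernel]
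Let $n\ge2$.
\begin{enumerate}
\item For $M=\lambda_2\Gamma-cI$, the first $n$ eigenvalues of $H$ are
$\lambda_2\gamma_i-c$ and the next one is $-c$. Hence
$\omega_n=\lambda_2\tr(\Gamma)/(n+1)-c$. A moving kernel of the same dimension
as $\mathcal S$ thus requires a margin $c\geq\lambda_2\tr(\Gamma)/(n+1)$, and
any larger margin suffices. The case $\Gamma=I$ gives the last line
of~\eqref{eq:summary}.
\item If $\sigma_1>0$, the largest possible number of positive Floquet
exponents is the largest $k$ with $\sigma_1+\dots+\sigma_k>0$. If
$M=\lambda_2\Gamma-cI$ with $c>0$ small, and $\lambda_2$ has multiplicity $p$,
this number is at least $n(p+1)$.
\end{enumerate}
\end{remark}

\section{Sharp rates for one species}\label{sec:scalar}

In this section and the next, $n=1$, $\Gamma=1$ and $M=L$, so
that~\eqref{eq:onesided} reads $\partial_uf\le L$. Propagators now preserve
positivity, and this limits the exchange of modes. With
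$\E(w)=\norm{\nabla w}^2/\norm{w}^2$, define
\[
\Lambda=\inf\Big\{\frac{\E(w^+)+\E(w^-)}2\;\Big|\;
w\in H^1(\Omega),\ w^+\ne0,\ w^-\ne0\Big\},\qquad
[w]=\norm{w^+}^{1/2}\norm{w^-}^{1/2}.
\]
The quantity $[u-v]$ vanishes exactly when $u$ and $v$ are ordered. It is not
a seminorm, but it will play the role of one.

Statement~\ref{it:unbal} of the next lemma is a Neumann counterpart of an
observation of Helffer and Hoffmann-Ostenhof~\cite{HH}. The proof is in the
Appendix.

\begin{lemma}[Size of the partition constant]\label{lem:Lambda}\mbox{}
\begin{enumerate}
\item\label{it:range} One has $\lambda_2/2<\Lambda\le\lambda_2$, and
$\Lambda=\lambda_2$ if $m=1$.
\item\label{it:unbal} If some eigenfunction $\varphi$ for $\lambda_2$ has
$\norm{\varphi^+}\ne\norm{\varphi^-}$, then $\Lambda<\lambda_2$.
\item\label{it:convex} There are smooth convex planar domains with
$\Lambda<\lambda_2$.
\end{enumerate}
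\end{lemma}

Our lower bounds come from the forced Allen--Cahn equation
\begin{equation}\label{eq:AC}
\partial_tu=\nabla^2u+Lu-u^3+g(t,x).
\end{equation}
Let $\G_\tau$ be the set of time-$\tau$ propagators of
$\partial_tw=\nabla^2w-3z^2w$ with $z\in C_c^\infty((0,\tau)\times\Omega)$.
The periodic extension of such a $z$ solves~\eqref{eq:AC} for a smooth
$\tau$-periodic $g$, namely the one defined by the equation. So each element
of $e^{L\tau}\G_\tau$ is the operator $U(\tau,0)$ of a periodic solution
of~\eqref{eq:AC}. The elements of $\G_\tau$ are positive contractions, and
their strong closures satisfy
$\overline{\G}_{\tau'}\overline{\G}_\tau\subset\overline{\G}_{\tau+\tau'}$.

For a compact set $F\subset\overline\Omega$, let $H^1_F$ consist of the
functions in $H^1(\Omega)$ that vanish almost everywhere off $F$. Let $S_F(t)$
be the semigroup of the form $\norm{\nabla w}^2$ on the $L^2$-closure of
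$H^1_F$, extended by zero on the orthogonal complement. By the monotone
convergence theorem for forms~\cite{Simon}, for $t>0$ it is the strong limit
of $\exp(t(\nabla^2-\kappa1_{\Omega\setminus F}))$ as $\kappa\to\infty$.
Together with~\ref{P2}, this gives $S_F(t)\in\overline{\G}_t$. The operator
$S_F(t)$ is compact, and for a closed ball in $\Omega$ it is the Dirichlet
heat operator of that ball. For disjoint $F_1$ and $F_2$, a smooth cutoff
shows that $H^1_{F_1\cup F_2}=H^1_{F_1}\oplus H^1_{F_2}$, so
$S_{F_1\cup F_2}=S_{F_1}+S_{F_2}$.

\begin{lemma}[Transport along disjoint tubes]\label{lem:tubes}
Let $m\ge2$, and let $x_1,\dots,x_p$ and $y_1,\dots,y_p$ be two lists, each of
distinct points of $\Omega$. For every small $d>0$ there are $\tau_0>0$ and
$V=V_1+\dots+V_p\in\overline{\G}_{\tau_0}$ such that the integral kernel of
$V_l$ is bounded, continuous and positive on
$\ball(y_l,d)\times\ball(x_l,d)$, and zero elsewhere.
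\end{lemma}

\begin{proof}
Since $m\ge2$, the set of $p$-tuples of distinct points of $\Omega$ is path
connected. Choose paths $\pi_l:[0,1]\to\Omega$ from $x_l$ to $y_l$ that are at
distinct points at each instant. Let $d$ be so small that their distances from
one another at each instant, and from $\partial\Omega$, exceed $4d$. Choose
$q$ so that $|\pi_l(i/q)-\pi_l((i-1)/q)|<d$ for all $l$ and $i$. Put
$F_i=\bigcup_l\overline{\ball}(\pi_l(i/q),d)$ and
$V=S_{F_q}(1)\cdots S_{F_0}(1)$. Balls at consecutive steps overlap if they
have the same label $l$, and are disjoint otherwise. The claim follows because
the Dirichlet heat kernel of a ball is bounded, continuous and positive inside
the ball.
\end{proof}

The next lemma is the main construction for one species. We split $\Omega$
into two almost optimal regions, isolate them for a long time, and then swap
their contents. Each content then decays at the average of the two rates.

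\begin{lemma}[Exchange of two regions]\label{lem:swap}
Let $m\ge2$ and $\eps>0$. There are $\tau>0$, $U\in\G_\tau$ and
$\nu<\Lambda+\eps$ such that $-e^{-\nu\tau}$ is an eigenvalue of $U$ and the
spectral radius of $U$ is less than $e^{(\eps-\nu)\tau}$.
\end{lemma}

\begin{proof}
Smooth functions are dense in $H^1(\Omega)$, and $w\mapsto w^\pm$ is
continuous there. So there are $w\in C^\infty(\overline\Omega)$ and $\eta>0$
such that $\{|w|=\eta\}$ has measure zero and
\[
\E\big((w-\eta)^+\big)+\E\big((w+\eta)^-\big)<2(\Lambda+\eps).
\]
Let $F_1=\{w\ge\eta\}$, $F_2=\{w\le-\eta\}$ and $F=F_1\cup F_2$. Let $\nu_i$
be the minimum of $\E$ on $H^1_{F_i}$, attained at $\psi_i\ge0$ with
$\norm{\psi_i}=1$. Then $\nu_1+\nu_2<2(\Lambda+\eps)$. The boundary of $F_i$
has measure zero, so the essential support of $\psi_i$ contains an interior
point $x_i$ of $F_i$. Apply Lemma~\ref{lem:tubes} with $y_1=x_2$ and
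$y_2=x_1$, and with $d$ so small that $B_i=\ball(x_i,d)\subset F_i$. Set
\[
K=VS_F(T)\in\overline{\G}_{\tau_0+T}.
\]
This is a compact positive operator. Let $r$ be its spectral radius.

First, we bound $r$ from below. Let $B_i'=\ball(x_i,d/2)$. The integral kernel
of $V$ is at least some $\theta>0$ on $B_2'\times B_1'$ and on
$B_1'\times B_2'$. By positivity and the spectral theorem,
\[
K1_{B_1'}\ge\theta\inpr{1_{B_1'}}{S_{F_1}(T)1_{B_1'}}1_{B_2'}
\ge\theta\inpr{\psi_1}{1_{B_1'}}^2e^{-\nu_1T}\,1_{B_2'},
\]
and likewise with the indices exchanged. Hence
$r\ge\theta_0e^{-(\nu_1+\nu_2)T/2}$, with $\theta_0>0$ independent of $T$. Fix
$T$ so large that $r>e^{-(\Lambda+\eps)(\tau_0+T)}$.

Second, we show that $-r$ is an algebraically simple eigenvalue. The range of
$K$ lies in $L^2(B_1\cup B_2)$, and so do all generalized eigenvectors for
nonzero eigenvalues. Let $v\ge0$ be a nonzero element of $L^2(B_1)$. It lies
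in the closure of $H^1_{F_1}$, so $\inpr{v}{S_F(T)v}>0$. Therefore $Kv>0$
throughout $B_2$. The same holds with the balls exchanged, so $K$ is
irreducible on $L^2(B_1\cup B_2)$. A positive spectral radius of a compact
irreducible positive operator is an algebraically simple
eigenvalue~\cite[Section~V.5]{Schaefer}. Now let $J$ be multiplication by $1$
on $F_1$ and by $-1$ elsewhere. It commutes with $S_F(T)$ and anticommutes
with $V$. Thus $JKJ=-K$, and $-r$ is algebraically simple as well.

Finally, we approximate $K$. Choose $U_j\in\G_{\tau_0+T}$ that converge
strongly to $K$. Since $e^{\delta\nabla^2}$ is compact, the operators
$U_je^{\delta\nabla^2}\in\G_{\tau_0+T+\delta}$ converge in norm to
$Ke^{\delta\nabla^2}$. Since $K$ is compact, $Ke^{\delta\nabla^2}\to K$ in
norm as $\delta\to0$. So $K$ is a norm limit of operators $U\in\G_\tau$ with
$\tau\to\tau_0+T$. A simple real eigenvalue stays real under small real
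perturbations, and the spectral radius is continuous on compact operators.
These $U$ therefore have a real eigenvalue tending to $-r$ and spectral radius
tending to $r$. A sufficiently close one has the required properties.
\end{proof}

\begin{theorem}[Semi-contraction of scalar equations]\label{thm:scalar}
Let $n=1$ and $m\ge1$.
\begin{enumerate}
\item\label{it:product} If $f$ is admissible, then any two solutions $u,v$
of~\eqref{eq:rd} satisfy
\[
[u(t)-v(t)]\le e^{(L-\Lambda)(t-s)}\,[u(s)-v(s)]\qquad\text{for }t\ge s.
\]
\item\label{it:omega1} The worst-case rate for corank one is
$\omega_1=L-\Lambda$. It is also the supremum of $\chi_2$ over the periodic
solutions of~\eqref{eq:AC} with smooth periodic inputs.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\partial_tw=\nabla^2w+a(t,x)w$, with $a\le L$ bounded and initial value
in $L^2$. Testing the equation with $\pm w^\pm$ shows that $\norm{w^\pm}^2$ is
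absolutely continuous and that
\[
\frac{d}{dt}\norm{w^\pm}^2\le2L\norm{w^\pm}^2-2\norm{\nabla w^\pm}^2 .
\]
Hence, almost everywhere in time,
\[
\frac d{dt}[w]^4\le4L[w]^4
-2\big(\norm{\nabla w^+}^2\norm{w^-}^2+\norm{\nabla w^-}^2\norm{w^+}^2\big)
\le4(L-\Lambda)[w]^4 .
\]
The last step is the definition of $\Lambda$ if $[w]>0$, and is trivial
otherwise. So the propagator $U=U(t,s)$ satisfies
\begin{equation}\label{eq:bracket}
[Uw]\le e^{(L-\Lambda)(t-s)}[w]\qquad\text{for all }w\in\X .
\end{equation}
The difference $u-v$ solves such an equation, with
$a=\int_0^1\partial_uf(t,x,v+\vartheta(u-v))\,d\vartheta$. This
proves~\ref{it:product}.

We turn to~\ref{it:omega1}. The adjoint $U^*$ is the propagator for the
time-reversed coefficient, so it also satisfies~\eqref{eq:bracket}. By the
strong maximum principle, $U^*U$ maps nonzero nonnegative functions to
strictly positive ones. Its top eigenvalue is thus simple, with a strictly
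positive eigenfunction. Suppose that $s_2=s_2(U)>0$, and let $w$ be an
eigenfunction of $U^*U$ for $s_2^2$. It is orthogonal to a strictly positive
function, so $[w]>0$. Then
\[
s_2^2\,[w]=[U^*Uw]\le e^{2(L-\Lambda)(t-s)}[w],
\]
and therefore $\omega_1\le L-\Lambda$.

Conversely, if $m=1$, the zero solution of~\eqref{eq:AC} with $g=0$ has
$\chi_2=L-\lambda_2=L-\Lambda$. If $m\ge2$, take $U$ from
Lemma~\ref{lem:swap}. By the Krein--Rutman theorem its spectral radius is an
eigenvalue, so it has two eigenvalues of modulus at least $e^{-\nu\tau}$. The
corresponding solution of~\eqref{eq:AC} has $\chi_2\ge L-\nu>L-\Lambda-\eps$.
\end{proof}

For larger kernels, all modes other than the first can still be mixed.

\begin{theorem}[Higher corank]\label{thm:higher}
Let $n=1$ and $m\ge2$.
\begin{enumerate}
\item\label{it:twosided} For every $k\ge1$,
\[
L-\frac{\lambda_2+\dots+\lambda_{k+1}}{k}\le\sup\chi_{k+1}\le\omega_k\le
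L-\frac{\lambda_2+\dots+\lambda_{k+1}}{k+1},
\]
where the supremum is over the periodic solutions of~\eqref{eq:AC} with smooth
periodic inputs.
\item\label{it:count} The largest number $\mathcal N(L)$ of positive Floquet
exponents of such a solution satisfies
\[
\lim_{L\to\infty}\frac{\mathcal N(L)}{\#\{j\mid\lambda_j<L\}}
=\Big(1+\frac2m\Big)^{m/2}.
\]
\end{enumerate}
\end{theorem}

We defer the proof to the Appendix.

\begin{remark}[About steady and periodic inputs]
By the min-max principle, an equilibrium of~\eqref{eq:AC} with a
time-invariant input has at most $\#\{j\mid\lambda_j<L\}$ unstable directions,
with equality for $u=g=0$. So in the plane, for large $L$, a periodic input
can asymptotically double this number.
\end{remark}

\section{Application to entrainment}\label{sec:entrain}

Let $f$ be $\tau$-periodic in time. A solution $u$ \emph{entrains} if there is
a $\tau$-periodic solution $u^*$, which may depend on $u$, such that
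$u(t)-u^*(t)\to0$ uniformly on $\overline\Omega$ as $t\to\infty$. Contraction
gives entrainment when $L<0$. A \emph{subharmonic of order two} is a solution
with period $2\tau$ but not $\tau$. It is \emph{linearly stable} if all its
Floquet exponents are negative. In that case it attracts an open set of
initial conditions, none of which entrain.

\begin{theorem}[Threshold for entrainment]\label{thm:entrain}
Consider~\eqref{eq:rd} with $n=1$ and $\Gamma=1$.
\begin{enumerate}
\item\label{it:ent} If $f$ is smooth and $\tau$-periodic and
$\partial_uf\le L<\Lambda$, then every solution that is bounded on
$[0,\infty)\times\overline\Omega$ entrains.
\item\label{it:stable} If $m\ge2$ and $L>\Lambda$, then there are $\tau>0$ and
smooth $\tau$-periodic functions $\alpha(t,x)\le L$ and $\beta(t,x)>0$ such
that the equation with $f=\alpha u-\beta u^3$ has a linearly stable
subharmonic of order two.
\item\label{it:ACsub} If $m\ge2$ and $L>\Lambda$, then~\eqref{eq:AC} has a
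subharmonic of order two for some smooth periodic input $g$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix.

\begin{remark}[About the entrainment threshold]\mbox{}
\begin{enumerate}
\item Take a convex domain from Lemma~\ref{lem:Lambda}\ref{it:convex} and
$\Lambda<L<\lambda_2$. Without input, equation~\eqref{eq:AC} is partially
contractive by~\cite[Theorem~5.1]{CJB}. With a suitable periodic input, it
fails to entrain.
\item The condition $m\ge2$ is necessary in~\ref{it:stable}
and~\ref{it:ACsub}, by~\cite{BPS}. We do not treat the case $L=\Lambda$, and we
do not claim that the solution in~\ref{it:ACsub} is stable.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

We have measured how much semi-contraction a one-sided Jacobian bound
guarantees for a forced reaction-diffusion system with diagonal diffusion,
once the kernel is allowed to move. With several species, the rates that
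follow from volume contraction cannot be improved. With one species,
positivity gives a strictly better rate for a one-dimensional kernel. That
rate is set by an optimal partition of the domain, and in dimension at least
two the same constant is the threshold for entrainment.

For one species and $m\geq2$, the exact value of $\omega_k$ for $k\ge2$ remains
open. So do the corresponding rates for unforced, spatially homogeneous
systems.

\begin{thebibliography}{99}\small

\bibitem{AV} G.~Alessandrini and S.~Vessella. Remark on the strong unique
continuation property for parabolic operators. \emph{Proc. Amer. Math. Soc.},
132:499--501, 2004.

\bibitem{ACF} H.~W. Alt, L.~A. Caffarelli, and A.~Friedman. Variational
problems with two phases and their free boundaries. \emph{Trans. Amer. Math.
Soc.}, 282:431--461, 1984.

\bibitem{AS} Z.~Aminzare and E.~D. Sontag. Logarithmic Lipschitz norms and
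diffusion-induced instability. arXiv:1208.0326.

\bibitem{Arcak} M.~Arcak. Certifying spatially uniform behavior in
reaction-diffusion PDE and compartmental ODE systems. \emph{Automatica},
47:1219--1229, 2011.

\bibitem{BNR} H.~Berestycki, G.~Nadin, and L.~Rossi. Generalized principal
eigenvalues for parabolic operators in bounded domains. arXiv:2502.16522.

\bibitem{BB} J.~Bochi and C.~Bonatti. Perturbation of the Lyapunov spectra of
periodic orbits. \emph{Proc. London Math. Soc.}, 105:1--48, 2012.

\bibitem{BPS} P.~Brunovsk\'y, P.~Pol\'a\v{c}ik, and B.~Sandstede. Convergence
in general periodic parabolic equations in one space dimension.
\emph{Nonlinear Anal.}, 18:209--215, 1992.

\bibitem{CJB} P.~Cisneros-Velarde, S.~Jafarpour, and F.~Bullo. Contraction
theory for dynamical systems on Hilbert spaces. arXiv:2010.01219.

\bibitem{CTV} M.~Conti, S.~Terracini, and G.~Verzini. On a class of optimal
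partition problems related to the Fu\v{c}\'{\i}k spectrum and to the
monotonicity formulae. \emph{Calc. Var. Partial Differential Equations},
22:45--72, 2005.

\bibitem{DH} E.~N. Dancer and P.~Hess. Stable subharmonic solutions in
periodic reaction-diffusion equations. \emph{J. Differential Equations},
108:190--200, 1994.

\bibitem{FS} F.~Forni and R.~Sepulchre. A differential Lyapunov framework for
contraction analysis. \emph{IEEE Trans. Automat. Control}, 59:614--628, 2014.

\bibitem{GS} P.~Gyrya and L.~Saloff-Coste. \emph{Neumann and Dirichlet Heat
Kernels in Inner Uniform Domains}. Ast\'erisque 336, 2011.

\bibitem{HH} B.~Helffer and T.~Hoffmann-Ostenhof. Remarks on two notions of
spectral minimal partitions. \emph{Adv. Math. Sci. Appl.}, 20:249--263, 2010.

\bibitem{Henrot} A.~Henrot. \emph{Extremum Problems for Eigenvalues of
Elliptic Operators}. Birkh\"auser, 2006.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}.
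Cambridge University Press, 1991.

\bibitem{HPS} J.~H\'uska, P.~Pol\'a\v{c}ik, and M.~V. Safonov. Harnack
inequalities, exponential separation, and perturbations of principal Floquet
bundles for linear parabolic equations. \emph{Ann. Inst. H. Poincar\'e Anal.
Non Lin\'eaire}, 24:711--739, 2007.

\bibitem{Konig} H.~K\"onig. \emph{Eigenvalue Distribution of Compact
Operators}. Birkh\"auser, 1986.

\bibitem{KZ} A.~Kostianko and S.~Zelik. Inertial manifolds for 1D
reaction-diffusion-advection systems. Part II: periodic boundary conditions.
arXiv:1702.08559.

\bibitem{Mier} J.~Mierczy\'nski. Estimates for principal Lyapunov exponents: a
survey. arXiv:1406.0992.

\bibitem{PY} P.~Pol\'a\v{c}ik and E.~Yanagida. Stable subharmonic solutions of
reaction-diffusion equations on an arbitrary domain. \emph{Discrete Contin.
Dyn. Syst.}, 8:209--218, 2002.

\bibitem{Schaefer} H.~H. Schaefer. \emph{Banach Lattices and Positive
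Operators}. Springer, 1974.

\bibitem{Simon} B.~Simon. A canonical decomposition for quadratic forms with
applications to monotone convergence theorems. \emph{J. Funct. Anal.},
28:377--385, 1978.

\bibitem{SS} A.~Srinivasan and J.-J. Slotine. Contracting dynamical systems in
Banach spaces. arXiv:2112.13541.

\bibitem{Takac} P.~Tak\'a\v{c}. Linearly stable subharmonic orbits in strongly
monotone time-periodic dynamical systems. \emph{Proc. Amer. Math. Soc.},
115:691--698, 1992.

\bibitem{Temam} R.~Temam. \emph{Infinite-Dimensional Dynamical Systems in
Mechanics and Physics}. Springer, second edition, 1997.

\bibitem{TZ} D.~Turaev and S.~Zelik. Homoclinic bifurcations and dimension of
attractors for damped nonlinear hyperbolic equations. \emph{Nonlinearity},
16:2163--2198, 2003.

\bibitem{WD} C.~Wu and D.~V. Dimarogonas. From partial and horizontal
contraction to $k$-contraction. arXiv:2208.14379.

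\bibitem{WKM} C.~Wu, I.~Kanevskiy, and M.~Margaliot. $k$-contraction: theory
and applications. \emph{Automatica}, 136:110048, 2022.

\bibitem{Zelik} S.~Zelik. Attractors. Then and now. arXiv:2208.12101.

\end{thebibliography}

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:control}}]
Let $\mathcal W$ be the set of propagators of~\eqref{eq:linear} with
elementary controls. It is closed under products and adjoints. Its strong
closure $\overline{\mathcal W}$ is closed under products, because
multiplication is separately strongly continuous. By~\ref{P3},
$\overline{\mathcal W}$ contains multiplication by $e^{b(x)E_{ij}}$ for
$b\in C_c^\infty(\Omega)$. By dominated convergence, it does so for every
$b\in L^\infty(\Omega)$.

First, we bring a basis of $\X_1$ close to point masses in a single species.
The functionals $w\mapsto w_i(x)$ separate the points of $\X_1$. So there are
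pairs $(x_a,i_a)$, $a=1,\dots,N$, whose functionals form a basis of the dual
of $\X_1$. After a small perturbation, the points $x_a\in\Omega$ are distinct.
Let $\xi_1,\dots,\xi_N\in\X_1$ be the dual basis. For $r\in\{1,2\}$ and small
$\eps>0$, define the vector function
\[
p=\eps\be_r+\sum_{a=1}^N\frac{1_{\ball(x_a,\eps)}}{|\ball(x_a,\eps)|}\,\be_{i_a}.
\]
As $\eps\to0$, the function $p^\top\xi_a$ converges weakly, as a measure, to
the unit mass at $x_a$. The multiplication operator
$\big(\prod_{i\ne r}e^{p_iE_{ri}}\big)e^{(\log p_r)E_{rr}}$ lies in
$\overline{\mathcal W}$, and it replaces the $r$th component of $w$ by
$p^\top w$. Hence there is a $V_r\in\mathcal W$, depending on $\eps$, with
$\norm{(V_r\xi_a)_r-p^\top\xi_a}\le\eps$ for all $a$. Let $\hk_t$ be the
Neumann heat kernel. Then, for every $t>0$ and $x\in\Omega$,
\begin{equation}\label{eq:pointmass}
\big(e^{t\nabla^2}(V_r\xi_a)_r\big)(x)\to\hk_t(x,x_a)\qquad\text{as }\eps\to0 .
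\end{equation}

Second, we show that the $N^2$ functions
$\hk_{\gamma_1(1-s)}(x,x_a)\,\hk_{\gamma_2s}(x,x_{a'})$ are linearly
independent on $(0,1)\times\Omega$. Suppose that the combination with
coefficients $c_{aa'}$ vanishes. We use the Gaussian bounds~\cite{GS}
\[
C^{-1}t^{-m/2}e^{-C|x-y|^2/t}\le\hk_t(x,y)\le Ct^{-m/2}e^{-|x-y|^2/(Ct)},
\qquad0<t\le1 .
\]
Fix $a'$. For $x$ near $x_{a'}$ and $a''\ne a'$, these bounds give
$\hk_t(x,x_{a''})/\hk_t(x,x_{a'})\to0$ as $t\to0$. Divide the combination by
$\hk_{\gamma_2s}(x,x_{a'})$ and let $s\to0$. We obtain
$\sum_ac_{aa'}\hk_{\gamma_1}(x,x_a)=0$ near $x_{a'}$. Solutions of the heat
equation are analytic in $x$, so this holds on all of $\Omega$. The heat
semigroup is injective, so $\sum_ac_{aa'}\hk_t(\cdot,x_a)=0$ for
$0<t\le\gamma_1$. Letting $t\to0$ gives $c_{aa'}=0$ for all $a$.

Now put $H_i=\gamma_i\nabla^2+M_{ii}$ and
\[
\Psi_{aa'}(s,x)=\big(e^{(1-s)H_1}(V_1\xi_a)_1\big)(x)\;
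\big(e^{sH_2}(V_2\xi_{a'})_2\big)(x).
\]
By~\eqref{eq:pointmass}, as $\eps\to0$ these functions converge pointwise to
the products above, multiplied by a common positive factor. Linear
independence is witnessed by the values at $N^2$ points. So we can fix $\eps$
such that the $\Psi_{aa'}$ are linearly independent.

Finally, for $b\in C_c^\infty((0,1)\times\Omega)$, let $U_b\in\mathcal W$ be
the time-one propagator for the control $bE_{12}$. The second species evolves
freely and acts as a source for the first, so
\[
(U_b-U_0)w=\be_1\int_0^1e^{(1-s)H_1}\,b(s)\,e^{sH_2}w_2\,ds .
\]
Thus $V_1^*U_bV_2\in\mathcal W$ is affine in $b$, and
\[
\inpr{\xi_a}{V_1^*(U_b-U_0)V_2\,\xi_{a'}}=\int_0^1\!\!\int_\Omega b\,\Psi_{aa'}\,dx\,ds .
\]
The $\Psi_{aa'}$ are continuous and linearly independent, so the affine map
$b\mapsto(V_1^*U_bV_2)_{11}$ is onto $\R^{N\times N}$. Choose an affine right
inverse $Z\mapsto b_Z$, and set $W(Z)=V_1^*U_{b_Z}V_2$.
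\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:Lambda}}]
Let $\varphi$ be an eigenfunction for $\lambda_2$, and let $w=\varphi-\eps$
with $|\eps|$ small. Testing the eigenvalue equation with $w^\pm$ gives
$\norm{\nabla w^\pm}^2=\lambda_2(\norm{w^\pm}^2\pm\eps\int_\Omega w^\pm)$.
Hence
\begin{equation}\label{eq:shift}
\E(w^+)+\E(w^-)=2\lambda_2+\eps\lambda_2
\bigg(\frac{\int_\Omega w^+}{\norm{w^+}^2}-\frac{\int_\Omega w^-}{\norm{w^-}^2}\bigg).
\end{equation}
The choice $\eps=0$ gives $\Lambda\le\lambda_2$. Since
$\int\varphi^+=\int\varphi^->0$, the bracket has a nonzero limit as $\eps\to0$
whenever $\norm{\varphi^+}\ne\norm{\varphi^-}$. A small $\eps$ of the opposite
sign then proves~\ref{it:unbal}.

For the lower bound, take a minimizing sequence for $\Lambda$ and normalize
its positive and negative parts. Along a subsequence, they converge in $L^2$
and weakly in $H^1$ to unit vectors $p,q$ with $pq=0$. By the Poincar\'e and
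Bessel inequalities,
\[
2\Lambda\ge\norm{\nabla p}^2+\norm{\nabla q}^2
\ge\lambda_2\big(2-\inpr p{\varphi_1}^2-\inpr q{\varphi_1}^2\big)\ge\lambda_2 .
\]
Equality in the last step would put the constants in the span of $p$ and $q$.
Then $p$ would be a multiple of a nonconstant indicator function, which is
impossible in $H^1(\Omega)$. So $\Lambda>\lambda_2/2$.

If $\Omega=(0,\ell)$ and $w$ changes sign, let $a_\pm$ be the measure of
$\{\pm w>0\}$. Each component of this set has length at most $a_\pm$, and $w$
vanishes at one of its ends. Hence $\E(w^\pm)\ge\pi^2/(4a_\pm^2)$. Since
$a_++a_-\le\ell$, convexity gives $\Lambda\ge\pi^2/\ell^2=\lambda_2$. This
completes~\ref{it:range}.

For~\ref{it:convex}, consider first the circular sector of radius $1$ and
opening $\pi/3$. We use the standard notation for Bessel functions and their
zeros. The lowest positive radial eigenvalue is $j_{1,1}^2$, and the lowest
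nonradial one is $(j'_{3,1})^2$. Since $j_{1,1}=3.83\ldots$ and
$j'_{3,1}=4.20\ldots$, the function $\varphi=J_0(j_{1,1}|x|)$ is an
eigenfunction for $\lambda_2$. The integral
$\int_0^yJ_0(r)^2r\,dr=\frac12y^2(J_0(y)^2+J_1(y)^2)$ equals $0.779\ldots$ at
$y=j_{0,1}$ and $1.190\ldots$ at $y=j_{1,1}$. So
$\norm{\varphi^+}>\norm{\varphi^-}$. Identity~\eqref{eq:shift} is also valid
on the sector. It gives a function $w$, smooth on $\R^2$, with
$\E(w^+)+\E(w^-)<2\lambda_2$. Both sides are continuous when the sector is
approximated by smooth convex domains in the Hausdorff distance; for
$\lambda_2$, see~\cite[Section~2.3]{Henrot}. So the inequality persists.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:higher}}]
In~\ref{it:twosided}, only the first inequality needs proof, in view
of~\eqref{eq:weyl} and Lemma~\ref{lem:volume}. Take $N\ge k+1$ with
$\lambda_N<\lambda_{N+1}$, and let
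$\phi(x)=(\varphi_1(x),\dots,\varphi_N(x))^\top$. We claim that the matrix
\[
E_{11}=|\Omega|^{-1}\int_\Omega\int_\Omega\phi(y)\phi(x)^\top dx\,dy
\in\R^{N\times N}
\]
is interior to the convex cone generated by the matrices
$\phi(y)\phi(x)^\top$. Otherwise, some nonzero linear functional is
nonnegative on all of them and nonpositive on $E_{11}$. By continuity it then
vanishes on all of them, which contradicts the linear independence of the
$\varphi_j$.

So finitely many matrices $\phi(y_l)\phi(x_l)^\top$ already generate a cone
with $E_{11}$ in its interior. This property survives small perturbations and
positive rescalings of the generators. We may thus assume that the $x_l$ are
distinct and that the $y_l$ are distinct. Take $V=\sum_lV_l$ from
Lemma~\ref{lem:tubes}, and let $R_l=(V_l)_{11}$. The matrix $R_l$ is a
positive multiple of a weighted average of $\phi(y)\phi(x)^\top$ over
$\ball(y_l,d)\times\ball(x_l,d)$. For small $d$, the matrix $E_{11}$ is
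therefore interior to the cone generated by the $R_l$. In particular, the
$R_l$ span $\R^{N\times N}$, and $E_{11}$ is a combination of them with
strictly positive coefficients. Consequently there are $a,\eta>0$ and affine
functions $\theta_l$ with
\[
0<\theta_l(Z)<1,\qquad\sum_l\theta_l(Z)R_l=Z\qquad
\text{whenever }\norm{Z-aE_{11}}\le3\eta .
\]

Choose $\zeta_l\in C_c^\infty(\Omega)$ with disjoint supports and with
$\zeta_l=1$ on $\ball(x_l,d)$. Let $b_Z=\sum_l\zeta_l\sqrt{-\log\theta_l(Z)}$,
and let $G_Z$ be multiplication by $e^{-b_Z^2}$. Then $(VG_Z)_{11}=Z$. Take
$\varrho\in C_c^\infty(0,1)$ with $\int\varrho^2=1$, and let
$G_Z^\delta\in\G_\delta$ correspond to
$z=(3\delta)^{-1/2}\varrho(t/\delta)b_Z(x)$. By~\ref{P3}, $G_Z^\delta\to G_Z$
strongly as $\delta\to0$. By~\ref{P1}, these families are equicontinuous in
$Z$, so the convergence is uniform in $Z$. Moreover, $V$ is approximated by
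elements $V'\in\G_{\tau_0}$ uniformly on the compact set of all
$G_Z\varphi_j$ with $j\le N$. For suitable $V'$ and $\delta$, the family
$W(Z)=V'G_Z^\delta\in\G_{\tau_0+\delta}$ is thus norm-continuous and satisfies
$\norm{W_{11}(Z)-Z}\le\eta$.

Apply Lemma~\ref{lem:reduce} with $H=\nabla^2$ and with the single
block-diagonal matrix $R=\diag(a,\eta C,\eta I)$, where $C$ is a cyclic
$k\times k$ permutation matrix. The matrix $D_1R$ has the eigenvalue $a$, and
it has $k$ eigenvalues of modulus
$\eta\,e^{-T(\lambda_2+\dots+\lambda_{k+1})/k}$. For every large $T$, these are
eigenvalues of some $e^{T\nabla^2}W(Z)\in\G_{\tau_0+\delta+T}$. Letting
$T\to\infty$ proves~\ref{it:twosided}.

By Weyl's law, $\lambda_j\sim\kappa j^{2/m}$ for some $\kappa>0$. Hence both
averages in~\ref{it:twosided} are asymptotic to $\kappa k^{2/m}/(1+2/m)$. It
follows that $\mathcal N(L)\sim((1+2/m)L/\kappa)^{m/2}$, whereas
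$\#\{j\mid\lambda_j<L\}\sim(L/\kappa)^{m/2}$. This proves~\ref{it:count}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:entrain}}]
We begin with~\ref{it:ent}. The period map $\Phi$ is continuous and order
preserving on $C(\overline\Omega)$. By parabolic regularity, the sequence
$u(j\tau)$ is precompact. Its limit set $\mathcal K$ is compact and satisfies
$\Phi(\mathcal K)=\mathcal K$. Any two points $p,q\in\mathcal K$ have
preimages under $\Phi^j$ in $\mathcal K$. So
Theorem~\ref{thm:scalar}\ref{it:product} gives
$[p-q]\le Ce^{(L-\Lambda)j\tau}$ for all $j$, and $[p-q]=0$. Thus $\mathcal K$
is totally ordered.

The rest is a standard argument for monotone maps. Let $p$ and $q$ now be the
least and the greatest element of $\mathcal K$. Both are fixed by $\Phi$,
since $\Phi$ preserves order and maps $\mathcal K$ onto itself. Suppose that
$p\ne q$. By the strong maximum principle, $p<q$ on $\overline\Omega$. Hence
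$u(j\tau)\le u((j+r)\tau)$ for some $j$ and some $r\ge1$. The sequence
$u((j+ir)\tau)$, $i\ge0$, then increases to a fixed point of $\Phi^r$, and
$\mathcal K$ is the orbit of that point. This periodic orbit contains the
fixed point $p$, so $\mathcal K=\{p\}$, a contradiction. Therefore $p=q$ and
$u(j\tau)\to p$. Continuous dependence on the initial value gives entrainment.

Now let $m\ge2$, and choose $\eps>0$ with $\Lambda+2\eps<L$. Take $\tau$,
$\nu$ and $U$ from Lemma~\ref{lem:swap}, and let $z$ be the periodic extension
of the function that defines $U$. Set $a=\nu-3z^2$, so that $a<L-\eps$. The
equation $\partial_tw=\nabla^2w+aw$ has time-$\tau$ propagator $e^{\nu\tau}U$.
This operator has the eigenvalue $-1$ and spectral radius less than
$e^{\eps\tau}$. So the equation has a smooth solution $w\ne0$ with
$w(t+\tau)=-w(t)$. Note that $w^2$ is $\tau$-periodic.

To prove~\ref{it:stable}, we first show that $w\ne0$ almost everywhere. If
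$w(t_0,\cdot)$ vanished on a set of positive measure, it would vanish to
infinite order at a density point of that set. By strong unique continuation
on time slices~\cite{AV}, this forces $w(t_0,\cdot)=0$. Then $w=0$ by forward
uniqueness and antiperiodicity, a contradiction. For $\delta>0$, define
\[
f(t,x,u)=au+\eps u\,\frac{w^2-u^2}{w^2+\delta}=\alpha u-\beta u^3,\qquad
\alpha=a+\frac{\eps w^2}{w^2+\delta}<L,\quad\beta=\frac\eps{w^2+\delta}>0 .
\]
Then $u=w$ is a subharmonic of order two. The coefficient of its variational
equation is the $\tau$-periodic function $a-2\eps w^2/(w^2+\delta)$. As
$\delta\downarrow0$, this coefficient decreases to $a-2\eps$ almost
everywhere. By~\ref{P2}, the time-$\tau$ propagators converge strongly to
$e^{(\nu-2\eps)\tau}U$. Their integral kernels are bounded, nonnegative and
decreasing, so the convergence also holds in the Hilbert--Schmidt norm. The
limit has spectral radius less than $e^{-\eps\tau}$. Hence $w$ is linearly
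stable for small $\delta$.

To prove~\ref{it:ACsub}, scale $w$ so that $w^2<\eps$. Then
$\bar u=((L-a-w^2)/3)^{1/2}$ is smooth and $\tau$-periodic. It satisfies the
Neumann condition, because $w$ does and $z$ vanishes near $\partial\Omega$.
With $u_\pm=\bar u\pm w$ and $f_0(u)=Lu-u^3$, we have
\[
f_0(u_+)-f_0(u_-)=2w(L-3\bar u^2-w^2)=2aw=(\partial_t-\nabla^2)(u_+-u_-).
\]
So $u_+$ and $u_-$ solve~\eqref{eq:AC} with the same input
$g=(\partial_t-\nabla^2)u_\pm-f_0(u_\pm)$. Since $u_+(t+\tau)=u_-(t)$, this
input is $\tau$-periodic, and $u_+$ is a subharmonic of order two.
\end{proof}

\end{document}
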